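# Sharp Regularity Thresholds for Riemannian Denoising Diffusion Probabilistic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much smoothness Riemannian denoising diffusion probabilistic models (RDDPMs) need. These models generate samples on a level set $\{\xi=0\}$ using only $\xi$ and $\nabla\xi$, but their existing analysis uses higher derivatives. For compact level sets of class $C^{1,\alpha}$, which may have unbounded curvature and zero reach, we find two sharp thresholds. The variational bound becomes tight on every such set if and only if $\alpha>1/2$. The model that minimizes this bound recovers the data on every such set if and only if $\alpha>1/4$. Between the thresholds, training gives the right distribution although the bound can diverge. At $\alpha=1/4$, a spurious drift can survive the limit of vanishing step size, and exact training does not remove it. We also give a reversible variant that uses the same first-order information and converges for every $\alpha>0$.

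## 1. Introduction

Diffusion models generate data by learning to reverse a noising process [2]. In molecular dynamics, robotics and graphics, the data often lie on a manifold defined by constraints. This manifold may be known only implicitly, for instance as the zero set of a fitted function whose higher derivatives are not controlled.

Several works have developed diffusion models for manifolds. The model of De Bortoli et al. [3] uses the exponential map and the heat kernel. Liu, Zhang, Schütte and Li [1] removed both requirements. Their RDDPM is built on the projection scheme of [4] and evaluates only the constraint function $\xi$ and its Jacobian. For smooth $\xi$, they identify the limit of its loss with score matching. Jeon, Muehlebach and Tao [5] replace the projection by a landing mechanism. The closest quantitative guarantee is due to Xu et al. [6]. They obtain a total variation error of order $h^{1/2}$ in the step size $h$, for a sampler based on the exponential map, when the curvature tensor and two of its derivatives are bounded. Convergence of the underlying random walks is known on smooth manifolds [4, 7].

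Less is known below $C^2$. The class $C^{1,1/2}$ is critical for the extrinsic description of the Levi-Civita connection [8], and Inauen and Menon [9] construct Brownian motion extrinsically for $C^{1,\alpha}$ embeddings with $\alpha>1/2$. These results leave open whether a generative model that never evaluates curvature can work without it.

In this work, we answer this question on the scale of $C^{1,\alpha}$ level sets. Our contributions are as follows.

- For $\alpha>1/4$, in every dimension and codimension, the forward densities converge uniformly to the heat flow, and the trained RDDPM converges uniformly to the data. We give rates and allow imperfect training.
- The exponent $1/4$ is sharp for both statements. The variational bound has a different sharp threshold, $1/2$. In the range $1/4<\alpha<1/2$, the usual justification of the method through relative entropy on path space can therefore fail while the method works.
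- A reversible variant, trained with a central-difference loss, converges for every $\alpha>0$.

The main step is a cancellation of the leading geometric drift. It combines the ambient Gaussian kernel, used on smooth manifolds in [10], with the mean-shift identity [11]. The exponent $1/4$ is analogous to the limit of the Young regime for equations with distributional drift [12]. The counterexamples use corrugations in the manner of Nash [13] and a two-scale expansion [14]. Their mechanism resembles Büttiker's ratchet [15].

## 2. Background

### 2.1. Submanifolds of class $C^{1,\alpha}$

Let $\mathcal M=\{x\in\mathbb R^n:\xi(x)=0\}$ be compact, connected and of dimension $d$. We call it a $C^{1,\alpha}$ level set, $0<\alpha\le1$, if $\nabla\xi$ is $\alpha$-Hölder near $\mathcal M$ and has full rank on $\mathcal M$. Let $P_x=U_xU_x^\top$ be the orthogonal projection onto $T_x\mathcal M$, where $U_x$ has orthonormal columns.

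The implicit function theorem gives $r_0,L>0$ with $L(4r_0)^\alpha\le1/10$, and charts
$$\Phi_x(w)=x+w+F_x(w),\qquad w\in T_x\mathcal M,\quad |w|<4r_0,\tag{2.1}$$
covering $\mathcal M\cap B(x,4r_0)$. Here $F_x$ takes values in the normal space at $x$, $F_x(0)=0$, $DF_x(0)=0$, and $DF_x$ has Hölder constant $L$. The metric in this chart is $I+DF_x^\top DF_x=I+O(|w|^{2\alpha})$.

Integrals over $\mathcal M$ refer to its volume measure, and gradients of functions on $\mathcal M$ are tangential. The Laplacian $\Delta$ is defined by the Dirichlet form $\int|\nabla f|^2$. We write $H_t$ for both $e^{t\Delta/2}$ and its symmetric kernel.

Fix $T>0$. The charts give local volume doubling and Poincaré inequalities. The Gaussian estimates of [16, 17] therefore apply: for $0<t\le3T$,
$$H_t(x,z)+t|\partial_tH_t(x,z)|\le C\Gamma_t(x,z),\qquad \Gamma_t(x,z)=t^{-d/2}e^{-|x-z|^2/(Ct)}.\tag{2.2}$$
We have $\int\Gamma_t(x,z)\,dx\le C$. The constant in $\Gamma_t$ may grow from line to line.

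### 2.2. Riemannian denoising diffusion probabilistic models

We use the model of [1] with zero ambient drift and constant step size $h=T/N$. Throughout, the data density $q_0$ is Lipschitz and strictly positive, and $p_t=H_tq_0$.

Given a tangent field $m$, a projection step from $x$ draws $w\sim\mathcal N(m(x),hI)$ in $T_x\mathcal M$ and solves $\xi(x+w+\nabla\xi(x)c)=0$ for $c$. We fix the solver as follows. It returns the local root $\Phi_x(w)$ if $|w|<r_0$, and otherwise $w$ is redrawn. On $\Phi_x(\{|w|<r_0\})$ the transition density is
$$K_m(x,y)=\frac{|\det U_x^\top U_y|}{Z_{m(x)}(2\pi h)^{d/2}}\exp\Big(-\frac{|P_x(y-x)-m(x)|^2}{2h}\Big),\tag{2.3}$$
where $Z_{m(x)}=\mathbb P(|w|<r_0)$. Kernels act on densities by $fK(y)=\int f(x)K(x,y)\,dx$.

The forward chain $x^{(0)},x^{(1)},\dots$ has kernel $Q=K_0$ and densities $q_k=q_0Q^k$. Its exact reversal is
$$Q_k^\dagger(y,x)=q_k(x)Q(x,y)/q_{k+1}(y).$$
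Given tangent fields $s=(s_1,\dots,s_N)$ and a prior $\pi$, the model generates
$$\hat q^{s,\pi}=\pi K_{hs_N}\cdots K_{hs_1}.$$
The training objective is
$$\mathrm{Loss}(s)=\frac1{2h}\sum_{k=0}^{N-1}\mathbb E\big|P_{x^{(k+1)}}(x^{(k)}-x^{(k+1)})-hs_{k+1}(x^{(k+1)})\big|^2 .$$
Its minimizer $s^*$ over all measurable fields satisfies
$$hs^*_{k+1}(y)=\int Q_k^\dagger(y,x)P_y(x-y)\,dx,\qquad \mathrm{Loss}(s)-\mathrm{Loss}(s^*)=\frac h2\sum_{k=1}^N\int q_k|s_k-s_k^*|^2.\tag{2.4}$$

With the exact prior $q_N$, the variational bound of [1] is $\mathrm{Loss}(s)+C^{(N)}$, where
$$C^{(N)}=-\mathbb E\Big[\frac1{2h}\sum_{k=0}^{N-1}|P_{x^{(k)}}(x^{(k+1)}-x^{(k)})|^2+\log q_N(x^{(N)})\Big]-N\log Z_0 .$$
We measure its tightness by its smallest excess over the entropy of the data,
$$\mathrm{Gap}_N=\mathrm{Loss}(s^*)+C^{(N)}+\int q_0\log q_0 .$$
Let $\tilde K_m$ be the expression (2.3) on the whole chart, without the factor $Z_{m(x)}$. This is a subprobability kernel. The determinant in (2.3) is symmetric in $x,y$, so
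$$\log\frac{Q_k^\dagger(y,x)}{\tilde K_m(y,x)}=\log\frac{q_k(x)}{Z_0\,q_{k+1}(y)}+\frac{|P_y(x-y)-m(y)|^2-|P_x(y-x)|^2}{2h}.\tag{2.5}$$
Summing expectations gives
$$\mathrm{Gap}_N=\min_s\sum_{k=0}^{N-1}\int q_{k+1}(y)\,\mathrm{KL}\big(Q_k^\dagger(y,\cdot)\,\big|\,\tilde K_{hs_{k+1}}(y,\cdot)\big)\,dy\ge0.\tag{2.6}$$

## 3. Method

We now describe the reversible variant. Like the RDDPM, it evaluates only $\xi$ and $\nabla\xi$.

### 3.1. Forward process

From $x$, propose $y\sim Q(x,\cdot)$. Accept it with probability $\min\{1,Q(y,x)/Q(x,y)\}$, and otherwise stay at $x$. This is the Metropolis chain of [18] for the uniform distribution. Its kernel $M$ is symmetric with respect to the volume measure.

### 3.2. Reverse process

From $y$ at step $k+1$, draw $x\sim M(y,\cdot)$ and keep it with probability
$$\varsigma\big(2s_{k+1}(y)\cdot(x-y)\big),\qquad \varsigma(z)=(1+e^{-z})^{-1}.$$
Repeat until a point is kept. The logistic weight is borrowed from the Barker proposal [19]. Appendix C shows that each trial succeeds with probability $1/2+o(1)$, uniformly in $s$.

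### 3.3. Training objective

Run the forward chain for $N+1$ steps and minimize
$$\mathrm{Loss}^\circ(s)=\frac1{2h}\sum_{k=0}^{N-1}\mathbb E\big|P_{x^{(k+1)}}(x^{(k)}-x^{(k+2)})-hs_{k+1}(x^{(k+1)})\big|^2 .$$
The central difference subtracts the part of the mean displacement that is caused by the geometry alone.

## 4. Theoretical results

We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $|X|\le C\log^C(1/h)\,Y$ for all sufficiently small $h$. In Theorems 4.1 and 4.4, constants depend only on $d,\alpha,r_0,L,T$, the volume of $\mathcal M$, and the upper, lower and Lipschitz bounds of $q_0$. For a smooth $\mathcal M$, they do not otherwise depend on its curvature or reach.

**Theorem 4.1.** *Let $\mathcal M$ be a $C^{1,\alpha}$ level set with $1/4<\alpha\le1$. The RDDPM has the following properties.*

(i) $\max_{k\le N}\|q_k-p_{kh}\|_\infty\lesssim h^{2\alpha-1/2}+h^\alpha$.

(ii) $\|\hat q^{s^*,p_T}-q_0\|_\infty\lesssim h^{2\alpha-1/2}+h^{1/2}$. *Moreover, for every $s$ and every prior $\pi$,*
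$$\mathrm{TV}(\hat q^{s,\pi},q_0)\le \mathrm{TV}(\pi,p_T)+C\sqrt{\mathrm{Loss}(s)-\mathrm{Loss}(s^*)}+\tilde O\big(h^{2\alpha-1/2}+h^{1/2}\big).$$

(iii) $\mathrm{Gap}_N\lesssim h^{2\alpha-1}$.

The next theorem gives matching lower bounds, with exact training and the exact prior.

**Theorem 4.2.** *Let $1/4\le\alpha\le1/2$. There are a $C^{1,\alpha}$ level curve in $\mathbb R^2$, a data density $q_0$, a constant $c>0$ and a sequence $N\to\infty$ along which*
$$\mathrm{Gap}_N\ge c\,h^{2\alpha-1}.$$
*If $\alpha<1/3$, then along the same sequence*
$$\mathrm{TV}(q_N,p_T)\ge c\,h^{2\alpha-1/2},\qquad \mathrm{TV}(\hat q^{s^*,q_N},q_0)\ge c\,h^{2\alpha-1/2}.$$

Theorem 4.1 and the cases $\alpha=1/4$ and $\alpha=1/2$ of Theorem 4.2 give both thresholds, including their endpoints.

**Corollary 4.3.** *Let $0<\alpha\le1$. Each of the limits $\mathrm{TV}(q_N,p_T)\to0$ and $\mathrm{TV}(\hat q^{s^*,q_N},q_0)\to0$ holds for all $C^{1,\alpha}$ level sets and all positive Lipschitz data if and only if $\alpha>1/4$. The limit $\mathrm{Gap}_N\to0$ holds for all of them if and only if $\alpha>1/2$.*

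The exponents arise as follows. A projection step differs from a symmetric step by a relative amount $h^\alpha$. Relative entropy adds the squares of these errors over $1/h$ steps, which gives $h^{2\alpha-1}$. The same errors act as an oscillating drift of size $h^{\alpha-1/2}$. This drift cancels to first order, but it is correlated with density fluctuations of size $h^\alpha$. Their product is $h^{2\alpha-1/2}$.

The reversible variant has no such threshold.

**Theorem 4.4.** *Let $\mathcal M$ be a $C^{1,\alpha}$ level set with $0<\alpha\le1$. Let $q_k$ and $\hat q^{s,\pi}$ now refer to the model of Section 3. Then $\max_{k\le N}\|q_k-p_{kh}\|_\infty\lesssim h^\alpha$, and*
$$\mathrm{KL}(q_0\,|\,\hat q^{s,\pi})\le\mathrm{KL}(q_N\,|\,\pi)+\tilde O\big(\mathrm{Loss}^\circ(s)-\min\mathrm{Loss}^\circ+h^{2\alpha}+h\big).$$

The three theorems are proved in Appendices A, B and C.

## 5. Examples

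We construct the curves of Theorem 4.2 from a periodic model.

### 5.1. A periodic curve

Let
$$f(y)=\cos\lambda y+\sin3\lambda y,$$
and let $\langle\cdot\rangle$ denote the mean over a period. Consider the graph of $af$, where $a>0$ is small, and put $\rho=a^2$. Seen from the point above $y$, the point above $y'$ has tangent coordinate
$$\tau(y,y')=\frac{y'-y+\rho f'(y)(f(y')-f(y))}{\sqrt{1+\rho f'(y)^2}}.\tag{5.1}$$
For small $\rho$, the map $\tau(y,\cdot)$ is a diffeomorphism of $\mathbb R$. With $\varphi$ the standard normal density, a projection step with unit variance and shift $\mu$ has kernel
$$\mathsf K_\mu(y,y')=\varphi(\tau(y,y')-\mu(y))\,\partial_{y'}\tau(y,y').$$

The forward kernel $\mathsf Q=\mathsf K_0$ has a periodic invariant density $\nu$ with $\langle\nu\rangle=1$. Its reversal and the corresponding trained kernel are
$$\mathsf Q^\dagger(y,y')=\frac{\nu(y')\mathsf Q(y',y)}{\nu(y)},\qquad \mathsf R=\mathsf K_\mu,\quad \mu(y)=\int\mathsf Q^\dagger(y,y')\tau(y,y')\,dy'.$$
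Let $\hat\nu$ be the invariant density of $\mathsf R$, with $\langle\hat\nu\rangle=1$. Let $\beta,\beta^\dagger,\hat\beta$ be the means of $y'-y$ under $\mathsf Q,\mathsf Q^\dagger,\mathsf R$. The forward and trained velocities are
$$V=\langle\nu\beta\rangle,\qquad \hat V=\langle\hat\nu\hat\beta\rangle .$$
The exact reversal has velocity $-V$. Lemma B.1 shows that both $V$ and the mismatch $V+\hat V$ are of exact order $\rho^2$ for $\lambda\in[\lambda_0,\lambda_0+1]$, where $\lambda_0$ is a large fixed constant.

### 5.2. Closed curves

Fix small constants $A,c_0>0$, and let $\gamma_0$ be the unit circle. Given the smooth curve $\gamma_{j-1}$, let $x\in\mathbb R/\mathcal L\mathbb Z$ be its arclength from $\gamma_{j-1}(0)$, and let $\mathsf n$ be its unit normal. Choose a large $N_j$ and set
$$\sigma_j=\sqrt{T/N_j},\qquad a=A\sigma_j^\alpha,\qquad \gamma_j(x)=\gamma_{j-1}(x)+\sigma_jaf(x/\sigma_j)\,\mathsf n(x).$$
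We choose $\lambda\in[\lambda_0,\lambda_0+1]$ so that the corrugation closes up.

Regard all curves as functions of the parameter of $\gamma_0$. For $N_j$ large enough, the first two derivatives of $\gamma_j-\gamma_{j-1}$ are bounded by $CA\sigma_j^\alpha$ and $CA\sigma_j^{\alpha-1}$, with $C$ independent of $j$. If $\sigma_{j+1}\le\sigma_j/2$, then
$$\sum_j\min(\sigma_j^\alpha,\,r\sigma_j^{\alpha-1})\le Cr^\alpha .$$
Thus $\gamma=\lim\gamma_j$ is within $CA$ of the circle in $C^{1,\alpha}$. It is a radial graph, hence a $C^{1,\alpha}$ level set, and $r_0,L$ can be fixed independently of the $N_j$.

We let $N_j$ grow so fast that $\|\gamma-\gamma_j\|_{C^1}\le\sigma_j^2$. The data density is proportional to $1+c_0\cos(2\pi l/|\gamma|)$, where $l$ is arclength from $\gamma(0)$ and $|\gamma|$ is the total length.

## 6. Conclusion

RDDPMs do not need curvature. On the Hölder scale, they need exactly that $\nabla\xi$ has exponent greater than $1/4$, while their variational bound needs exponent greater than $1/2$. A reversible forward step and a modified reverse step remove the restriction.

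We have treated a constant schedule and positive Lipschitz data. Unlike [6], we have not tracked the dependence on $d$. Our lower bounds match the sampling rates, up to logarithms, only for $\alpha<1/3$.

## Appendix A. Proof of convergence

Let $\|\cdot\|$ be the supremum norm, and put
$$\sigma=\sqrt h,\quad \varepsilon=h^\alpha,\quad\bar\varepsilon=\varepsilon+\sigma,\quad \ell=\sigma\log(1/h),\quad t_*=C\ell^2,$$
with $C$ large. Points are *neighbors*, written $x\sim y$, if $|x-y|\le\ell$. The symbol $O(h^\infty)$ denotes a quantity smaller than every power of $h$. Define
$$\omega(f)=\sup_{x\sim y}|f(x)-f(y)|,\qquad W_t(f)=\frac\sigma{\sqrt t}\big(\omega(f)+\bar\varepsilon\|f\|\big)+\frac ht\|f\|.$$
Throughout, $u=H_t(\cdot,z)$ and $\eta\in\{\varepsilon,\bar\varepsilon\}$.

A signed kernel $S$ is *$\eta$-small* if the integrals of $|S|$ in either variable are $\tilde O(\eta)$ and $S=O(h^\infty)$ for non-neighbors. Its tangent mean is
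$$\mathsf m[S](x)=\int S(x,y)P_x(y-x)\,dy .$$
A tangent field $m$ is *$\eta$-null* if $\|m\|\lesssim\sigma\eta$ and
$$\Big|\int f\,m\cdot\nabla u\Big|\lesssim\eta\,W_t(f)\qquad\text{for all bounded }f,\ z\in\mathcal M,\ t\in[t_*,T].$$
Null fields are closed under sums. They are also closed under multiplication by functions $\psi$ with $\|\psi\|\lesssim1$ and $\omega(\psi)\lesssim\bar\varepsilon$. By Lemma A.1(a), every field of size $\tilde O(\sigma\eta\bar\varepsilon)$ is $\eta$-null.

Let $g(x,y)=(2\pi h)^{-d/2}e^{-|x-y|^2/2h}$ and $Gf(x)=\int g(x,y)f(y)\,dy$. For neighbors, (2.1) gives
$$|y-x|^2-|P_x(y-x)|^2\lesssim h\varepsilon,\qquad |\det U_x^\top U_y|=1+\tilde O(\varepsilon).\tag{A.1}$$
Hence, if $\|m\|\lesssim\sigma\eta$, then $K_m-g$ is $\eta$-small and $\mathsf m[K_m]=m+O(h^\infty)$. Also $\mathsf m[Q]=0$, so $\|\mathsf m[g]\|\lesssim\sigma\varepsilon$.

Differentiating $g$ gives $h\nabla Gf(x)=\int g(x,y)f(y)P_x(y-x)\,dy$. Consequently,
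$$\mathsf m[g]=h\nabla G1,\qquad \|Gf-f\|+\sigma\|\nabla Gf\|\lesssim\omega(f)+\varepsilon\|f\|.\tag{A.2}$$

We first prove the theorem, using three lemmas given at the end of this section.

**Proof of Theorem 4.1.** *(i)* Put $E_k=q_k-p_{kh}$. Then
$$E_{k+1}-H_hE_k=q_kQ-H_hq_k .$$
Since $\omega(p_t)\lesssim\sigma$, we have $W_t(q_k)\lesssim W_t(1)+W_t(E_k)$. Lemma A.2(c), with $m=0$ and $\eta=\varepsilon$, therefore verifies the hypothesis of Lemma A.3. For $t<t_*$ we use its supremum bound and $\|f\|\lesssim W_{t+h}(f)$. We obtain
$$\|E_k\|\lesssim\frac{\varepsilon\bar\varepsilon}\sigma,\qquad E_k=E_k'+E_k'',\quad\|E_k'\|\lesssim\varepsilon,\quad\|\nabla E_k''\|\lesssim\frac{\varepsilon\bar\varepsilon}\sigma.\tag{A.3}$$
This proves (i). It also shows that $q_k$ is bounded above and below, that $\omega(E_k)\lesssim\varepsilon$, and that $\omega(q_k)\lesssim\bar\varepsilon$.

*(ii)* We claim that
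$$hs^*_{k+1}-h\nabla\log p_{(k+1)h}\quad\text{is }\bar\varepsilon\text{-null}.\tag{A.4}$$
Let $S=Q-g$. By (2.4),
$$q_{k+1}\,hs^*_{k+1}=h\nabla Gq_k+q_k\,\mathsf m[S^\top]+\tilde O(\sigma\varepsilon\bar\varepsilon).$$
The field $\mathsf m[S^\top]=(\mathsf m[S]+\mathsf m[S^\top])+\mathsf m[g]$ is null by Lemma A.2. Next, put
$$\phi=Gq_k-p_{(k+1)h}-E_k''=(Gq_k-q_k)+E_k'+(p_{kh}-p_{(k+1)h}).$$
The second expression gives $\|\phi\|\lesssim\bar\varepsilon$, and the first gives $\sigma\|\nabla\phi\|\lesssim\bar\varepsilon$. Thus $h\nabla\phi$ is $\bar\varepsilon$-null. So is $h\nabla E_k''$, by its size.

It follows that $q_{k+1}hs^*_{k+1}-h\nabla p_{(k+1)h}$ is $\bar\varepsilon$-null, and it remains so after division by $q_{k+1}$. Replacing $q_{k+1}$ by $p_{(k+1)h}$ in the denominator costs $\tilde O(\sigma\varepsilon\bar\varepsilon)$. This proves (A.4).

Now let $\hat q_N=p_T$, $\hat q_k=\hat q_{k+1}K_{hs^*_{k+1}}$ and $D_k=\hat q_k-p_{kh}$. Put
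$$r=D_k-H_hD_{k+1}=(\hat q_k-H_h\hat q_{k+1})+(p_{(k+2)h}-p_{kh}).$$
For $t\ge t_*$ and $t'=t+kh$, Lemma A.2(c), (A.4) and integration by parts give
$$\begin{aligned}H_tr(z)={}&h\int D_{k+1}\nabla\log p_{(k+1)h}\cdot\nabla u+\big(p_{t'+2h}-p_{t'}-h\Delta p_{t'+h}\big)(z)\\&+\tilde O\big(\bar\varepsilon\, W_t(\hat q_{k+1})\big).\end{aligned}$$
By Lemma A.1, the first term is bounded by $Cht^{-1/2}\|D_{k+1}\|$. The second is bounded by $Ch^2t^{-3/2}\le C\bar\varepsilon W_t(1)$. For $t<t_*$ we use $\|r\|\lesssim\bar\varepsilon(1+\|D_{k+1}\|)$.

Lemma A.3 applies to the sequence $D_N,D_{N-1},\dots,D_0$ with $\eta=\bar\varepsilon$. It gives $\max_k\|D_k\|\lesssim\bar\varepsilon^2/\sigma$, which is the first assertion. In particular $\hat q_k\le Cq_k$.

Conditioning a Gaussian on a convex set does not increase its covariance [20]. The log-partition function of the exponential family (2.3) therefore has Hessian at most $I/h$ in $m$, and
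$$\mathrm{KL}\big(K_m(x,\cdot)\,|\,K_{m'}(x,\cdot)\big)\le|m(x)-m'(x)|^2/(2h).$$
Consider the reverse chains driven by $s^*$ and by $s$, both started from $p_T$. By the chain rule, $\hat q_k\le Cq_k$ and (2.4), their relative entropy is at most $C(\mathrm{Loss}(s)-\mathrm{Loss}(s^*))$. Pinsker's inequality and contraction of total variation finish the proof of (ii).

*(iii)* Take $s_{k+1}=\nabla\log p_{kh}$ in (2.6). By (A.1), (A.3) and Lemma A.1(b), the function (2.5) oscillates over $\{x:x\sim y\}$ by at most
$$\zeta_k\lesssim\varepsilon+\sigma(k+1)^{-1/2}.$$
Both kernels give this set mass $1-O(h^\infty)$. Outside it, (2.5) is $O(1/h)$ on the support of $Q_k^\dagger(y,\cdot)$.

By Hoeffding's lemma, two probability measures whose log-density ratio oscillates by at most $\zeta$ have relative entropy at most $\zeta^2/8$. Apply this to the two kernels conditioned on neighbors. We obtain
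$$\mathrm{Gap}_N\le\sum_k\zeta_k^2+O(h^\infty)\lesssim\varepsilon^2/h+h\lesssim h^{2\alpha-1}.\qquad\blacksquare$$

We now prove the lemmas. The first says that solutions of the heat equation have a Taylor remainder governed by $2\alpha$ rather than $\alpha$.

**Lemma A.1.** *Let $0<\alpha\le1$, $0<t\le3T$ and $x\sim y$.*

(a) *We have $|\nabla u(x)|\le Ct^{-1/2}\Gamma_t(x,z)$ and $\|\nabla H_tf\|\le Ct^{-1/2}\|f\|$. If $t\ge t_*$, then*
$$|u(y)-u(x)-\nabla u(x)\cdot(y-x)|\lesssim(\sigma\varepsilon t^{-1/2}+h/t)\,\Gamma_t(x,z).$$

(b) *We have $\|\nabla p_t\|\le C$ and $\|\partial_t^jp_t\|\le Ct^{1/2-j}$ for $j=1,2$. Moreover,*
$$|\log p_t(y)-\log p_t(x)-\nabla\log p_t(x)\cdot(y-x)|\lesssim\sigma\varepsilon+h(t+h)^{-1/2}.$$
*The last bound also holds at $t=0$ for almost every $x$.*

(c) *The kernel $H_h-g$ is $\varepsilon$-small.*

*Proof.* Suppose that $|v|\le1$ and $|\Delta v|\le r^{-2}$ on $\Phi_x(B_r)$, where $r\le r_0$. Then $U(w)=v(\Phi_x(rw))$ solves $\operatorname{div}(\mathbf A\nabla U)=F$ weakly in $B_1$, with
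$$|F|\le C,\qquad\|\mathbf A\|_{C^{0,\alpha}}\le C,\qquad|\mathbf A(w)-I|\le C|rw|^{2\alpha}.$$
The interior $C^1$ estimate for uniformly elliptic divergence-form equations with Hölder coefficients [21, Section 8.11] gives $U\in C^1$ and $|\nabla U|\le C$ on $B_{1/2}$. On this ball, the Euclidean Laplacian of $U$ is $F-\operatorname{div}X$, where $X=(\mathbf A-I)\nabla U$ and $|X(w)|\le C|rw|^{2\alpha}$.

Extend $F$ and $X$ by zero outside $B_{1/2}$, and let $\mathcal E$ be the Newtonian kernel. Then $U$ is the sum of a bounded harmonic function, $\mathcal E*F$, and $-\nabla\mathcal E*X$. The first two have first-order Taylor remainder $O(|w|^2\log(1/|w|))$ for $|w|\le1/4$. For the third, subtract the first-order expansion of the kernel in $w$ under the integral. The remainder is at most
$$Cr^{2\alpha}\Big[\int_{|w'|\le2|w|}\!\big(|w-w'|^{1-d}+|w||w'|^{-d}\big)|w'|^{2\alpha}dw'+|w|^2\!\int_{2|w|\le|w'|\le1}\!|w'|^{2\alpha-d-1}dw'\Big].$$
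Hence, for $|w|\le1/4$,
$$|U(w)-U(0)-\nabla U(0)\cdot w|\le C\big(r^{2\alpha}|w|^{1+2\alpha}+|w|^2\big)\log(1/|w|).$$
Taking $r=c\sqrt t$ and using (2.2) proves (a).

Since $H_t1=1$ and $q_0$ is Lipschitz, (2.2) gives $\|p_t-q_0\|\le C\sqrt t$ and $\|\Delta p_t\|\le Ct^{-1/2}$. The semigroup property then gives $\|\Delta^2p_t\|\le Ct^{-3/2}$. Applying the local estimates to $(p_t-q_0(x))/\sqrt t$ yields the gradient bound and, for $t\ge t_*$, the Taylor bound for $p_t$. For $t<t_*$, the Lipschitz bound suffices. Passing to logarithms costs $O(\ell^2)$. This proves (b).

For (c), take a continuous $\psi$ with $|\psi|\le1$. In the chart at $x$, let $\mathcal J$ be the volume density and $\mathbf A$ the coefficient matrix of the Dirichlet form. Let $\varphi_s$ be the Euclidean heat kernel and $v_s=(H_{h-s}\psi)\circ\Phi_x$. Choose a cutoff $\chi$ equal to $1$ on $B_{r_0}$ and supported in $B_{2r_0}$. The function $I(s)=\int\chi\varphi_sv_s\mathcal J\,dw$ satisfies
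$$I(0+)=H_h\psi(x),\qquad I(h)=\int Q(x,y)\psi(y)\,dy+O(\varepsilon).$$
Up to terms containing $\nabla\chi$, whose time integrals are exponentially small,
$$I'(s)=\int\chi(\mathcal J-1)v_s\,\partial_s\varphi_s+\frac12\int\chi\,(\mathbf A-I)\nabla\varphi_s\cdot\nabla v_s .$$
This is bounded by $C(s^{\alpha-1}+s^{\alpha-1/2}(h-s)^{-1/2})$, whose integral over $(0,h)$ is $O(\varepsilon)$. Thus $\int|H_h-Q|(x,y)\,dy\le C\varepsilon$. Since $Q-g$ is small, this bounds the integral of $|H_h-g|$ in $y$. Symmetry gives the other integral, and (2.2) gives the bound for non-neighbors. $\blacksquare$

The second lemma contains the cancellation.

**Lemma A.2.** *The following statements hold.*

(a) *If $S$ is $\eta$-small, then $\mathsf m[S]+\mathsf m[S^\top]$ is $\eta$-null. If $\phi$ is Lipschitz and $\|\phi\|+\sigma\|\nabla\phi\|\lesssim\eta$, then $h\nabla\phi$ is $\eta$-null.*

(b) *The fields $\mathsf m[g]$ and $\mathsf m[H_h]$ are $\varepsilon$-null.*

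(c) *If $\|m\|\lesssim\sigma\eta$, then $r=fK_m-H_hf$ satisfies $\|r\|\lesssim\eta\|f\|$ and*
$$H_tr(z)=\int f\,m\cdot\nabla u+\tilde O(\eta W_t(f)),\qquad t_*\le t\le T.$$

*Proof.* For an $\eta$-small kernel, Lemma A.1(a) gives
$$\iint f(x)S(x,y)(u(y)-u(x))\,dx\,dy=\int f\,\mathsf m[S]\cdot\nabla u+\tilde O(\eta W_t(f)).\tag{A.5}$$
Add (A.5) for $S$ and for $S^\top$. The left side becomes
$$\iint S(x,y)(f(x)-f(y))(u(y)-u(x))\,dx\,dy=\tilde O\big(\eta\,\omega(f)\,\sigma t^{-1/2}\big)+O(h^\infty)\|f\|.$$
This proves the first assertion of (a). For the second, integrate by parts:
$$h\int f\,\nabla\phi\cdot\nabla u=h\int(f-Gf)\nabla\phi\cdot\nabla u-h\int\phi\,\big(\nabla Gf\cdot\nabla u+Gf\,\Delta u\big).$$
Each term is $\tilde O(\eta W_t(f))$ by (A.2), (2.2) and Lemma A.1(a).

By (A.2), $\mathsf m[g]=h\nabla(G1-1)$ is $\varepsilon$-null. The kernel $H_h-g$ is symmetric and $\varepsilon$-small, so its tangent mean is $\varepsilon$-null by (a). This proves (b).

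Finally, $S=K_m-H_h$ is $\eta$-small, which gives the bound on $\|r\|$. Since $\int S(x,y)\,dy=0$, the left side of (A.5) equals $H_tr(z)$. Now use $\mathsf m[S]=m-\mathsf m[H_h]+O(h^\infty)$ and (b). $\blacksquare$

The third lemma sums the errors. This is where $\alpha>1/4$ is needed.

**Lemma A.3.** *Let $\alpha>1/4$ and $\delta=\eta\bar\varepsilon/\sigma$. Let $E_0=0,E_1,\dots,E_N$ be bounded functions. Suppose that $r_k=E_{k+1}-H_hE_k$ satisfies, for $0\le t\le T$,*
$$\|H_tr_k\|\le Ch(t+h)^{-1/2}\|E_k\|+\tilde O\big(\eta W_{t+h}(1)+\eta W_{t+h}(E_k)\big).$$
*Then $\|E_k\|\lesssim\delta$. Moreover, $E_k=E_k'+E_k''$ with $\|E_k'\|\lesssim\eta$ and $\|\nabla E_k''\|\lesssim\delta$.*

*Proof.* Put $B=1+\max_k\|E_k\|$ and $B_1=B+\max_k\omega(E_k)/\bar\varepsilon$. We have
$$E_k=\sum_{j=1}^kH_{(j-1)h}\,r_{k-j},\qquad W_{jh}(1)+W_{jh}(E_k)\le B_1\bar\varepsilon j^{-1/2}+Bj^{-1}.\tag{A.6}$$
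Hence
$$\|E_k\|\le C\sigma\sum_{j=1}^k j^{-1/2}\|E_{k-j}\|+\tilde O(B_1\delta).$$
Multiply by $e^{-Rkh}$ and use $\sigma\sum_jj^{-1/2}e^{-Rjh}\le CR^{-1/2}$. For a large constant $R$, this gives $\max_k\|E_k\|\lesssim B_1\delta$. The hypothesis now simplifies to
$$\|H_tr_k\|\lesssim\eta\big(B_1\bar\varepsilon\sigma(t+h)^{-1/2}+Bh(t+h)^{-1}\big).$$

Let $1\le\Lambda\le1/\bar\varepsilon$ and $J=\lceil(\Lambda\bar\varepsilon)^{-2}\rceil$. Let $E_k'$ collect the terms $j\le J$ in (A.6), and let $E_k''$ collect the others. Using $\|\nabla H_tr\|\le Ct^{-1/2}\|H_{t/2}r\|$, we get
$$\|E_k'\|\lesssim\eta(B_1/\Lambda+B),\qquad\|\nabla E_k''\|\lesssim\frac\eta\sigma\big(B_1\bar\varepsilon+BJ^{-1/2}\big)\lesssim\Lambda B_1\delta,$$
with constants independent of $\Lambda$. Since $\omega(E_k)\le2\|E_k'\|+C\ell\|\nabla E_k''\|$, it follows that
$$B_1\lesssim1+B_1\big(\Lambda^{-1}+\delta+\Lambda\eta\big).$$
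Take $\Lambda$ to be a sufficiently large power of $\log(1/h)$. Because $\alpha>1/4$, both $\delta$ and $\eta$ are bounded by positive powers of $h$. The last term can be absorbed, so $B_1\lesssim1$ and the assertions follow. $\blacksquare$

## Appendix B. Proof of sharpness

We use the notation of Section 5 and two lemmas given at the end of this section.

**Proof of Theorem 4.2.** Fix $j$, and write $N=N_j$, $\sigma=\sigma_j$ and $\rho=a^2=A^2h^\alpha$. Parametrize the limit curve $\gamma$ by the arclength $x\in\mathbb R/\mathcal L\mathbb Z$ of $\gamma_{j-1}$. Densities now refer to $dx$. We put $y=x/\sigma$ and call $x,x'$ neighbors if $|x-x'|\le\ell$.

Constants in error terms may depend on $A$ and $\gamma_{j-1}$. Constants in lower bounds do not depend on $\gamma_{j-1}$. It is therefore enough to prove the assertions for sufficiently large $N_j$. Since $\alpha\le1/2$, we have $\sigma=O(\rho)$. Since $\alpha\ge1/4$, Lemma B.1 gives $(|V|+|\hat V|)/\sigma\le C_0A^4$, where $C_0$ depends only on $\lambda_0$.

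*Step 1: comparison with the periodic curve.* In the frame of $\gamma_{j-1}$ at $x$, the derivative at a neighbor $x'$ is
$$\gamma'(x')=\big(1+\tilde O(a\sigma),\ af'(y')+\tilde O(\sigma)\big).$$
Thus $\gamma'(x)\cdot\gamma'(x')=1+\rho f'(y)f'(y')+\tilde O(a\sigma)$. Let $\tau^\gamma$ be the true tangent coordinate divided by $\sigma$. Normalizing and integrating gives, for neighbors,
$$|\tau^\gamma-\tau|+|\partial_{y'}\tau^\gamma-\partial_{y'}\tau|\lesssim a\sigma.\tag{B.1}$$

For a bounded shift $\theta$, let $\bar K_\theta$ be the kernel $\mathsf K_\theta$, rescaled to the variable $x$ and conditioned on neighbors. By (B.1), $\bar K_\theta/K_{\sigma\theta}=1+\tilde O(a\sigma)$ on neighbors. The remaining mass of $K_{\sigma\theta}$ is $O(h^\infty)$. Therefore
$$\chi^2\big(\bar K_\theta(x,\cdot)\,|\,K_{\sigma\theta}(x,\cdot)\big)\lesssim\rho h.\tag{B.2}$$

*Step 2: the forward chain.* Put $\bar Q=\bar K_0$, $\varpi=2\pi/\mathcal L$ and
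$$\bar p_t(x)=\mathcal L^{-1}\big(1+c_0e^{-\varpi^2t/2}\cos\varpi(x-Vt/\sigma)\big).$$
Since $|\gamma'|=1+O(\rho)$, we have $q_0=\bar p_0+O(\rho)$. Up to $O(\rho)$, the true heat flow $p_t$ is given by the same formula with $V=0$.

Let $\tilde p_t$ be the correction of $\bar p_t$ supplied by Lemma B.2, and define
$$B_k(x',x)=\frac{\tilde p_{kh}(x)\bar Q(x,x')}{(\tilde p_{kh}\bar Q)(x')}.$$
Let $\bar{\mathbb Q}$ be the path law obtained by starting from $\bar p_T$ and applying these kernels backwards. By Lemma B.2 and telescoping, its density is
$$(1+O(\rho))\,q_0(x_0)\prod_k\bar Q(x_k,x_{k+1}).$$
Its marginals are $\bar p_{kh}+O(\rho)$. If $\mathbb Q$ is the true forward path law, (B.2) gives
$$1+\chi^2(\bar{\mathbb Q}\,|\,\mathbb Q)\le(1+O(\rho))(1+\tilde O(\rho h))^N=1+\tilde O(\rho).\tag{B.3}$$
Hence $\mathrm{TV}(q_k,\bar p_{kh})\lesssim a$, and
$$\mathrm{TV}(q_N,p_T)\ge c|V|/\sigma-\tilde O(a)\ge c'\sigma^{4\alpha-1}-\tilde O(\sigma^\alpha).$$
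For $\alpha<1/3$, this is the required forward lower bound.

*Step 3: the trained drift.* Put $d_k(x')=\|B_k(x',\cdot)-Q_k^\dagger(x',\cdot)\|_1$. Apply the chain rule for relative entropy backwards in time. Since $\mathrm{KL}\le\chi^2$ and the marginals of $\bar{\mathbb Q}$ are bounded below, Pinsker's inequality and (B.3) give
$$\sum_k\int d_k^2\,dx'\lesssim\rho.\tag{B.4}$$
By (B.3) and Cauchy–Schwarz, $q_k$ gives mass at least $c\sigma^2$ to every interval of length $\sigma$. Hence $q_{k+1}\ge c\sigma$, and $Q_k^\dagger$ gives mass $O(h^\infty)$ to non-neighbors.

Let $b=(\log\bar p_{(k+1)h})'(x')$ and $\theta_k(x')=\mu(y')+\sigma b$. By Lemma B.2, for neighbors,
$$\sigma B_k(x',x)=\mathsf Q^\dagger(y',y)\big(1+\sigma b\,(y-y')+\tilde O(\sigma\rho)\big).\tag{B.5}$$
The mean of $\tau(y',y)$ under $B_k$ is therefore $\theta_k+\tilde O(\sigma\rho)$. By (2.4), the trained shift $\theta_k^*=\sigma s^*_{k+1}$ is the mean of $\tau^\gamma$ under $Q_k^\dagger$. Thus
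$$|\theta_k^*-\theta_k|\lesssim d_k+a\sigma.\tag{B.6}$$

*Step 4: the generated law.* From (2.3),
$$\log\frac{K_{\sigma\theta_k}}{K_{\sigma\theta_k^*}}\le(\theta_k-\theta_k^*)(\tau^\gamma-\theta_k)+\tfrac12(\theta_k-\theta_k^*)^2+O(h^\infty).$$
The mean of $\tau^\gamma-\theta_k$ under $\bar K_{\theta_k}$ is $\tilde O(a\sigma)$. Together with (B.2) and (B.6), this gives
$$\mathrm{KL}(\bar K_{\theta_k}\,|\,K_{\sigma\theta_k^*})\lesssim d_k^2+\rho h .$$
Let $b_t=(\log\bar p_{T-t})'$, and let $\hat p$ solve
$$\partial_t\hat p=\tfrac12\hat p''-\big((\hat V/\sigma+b_t)\hat p\big)',\qquad\hat p_0=\bar p_T .$$
By Lemma B.2, the chain with kernels $\bar K_{\theta_k}$, started from $\bar p_T$, has marginals $\hat p_t+O(\rho)$. In particular these are bounded. The chain rule, (B.4) and $\mathrm{TV}(q_N,\bar p_T)\lesssim a$ now give
$$\mathrm{TV}(\hat q^{s^*,q_N},\hat p_T)\lesssim a .$$

The difference $D_t=\hat p_t-\bar p_{T-t}$ vanishes at $t=0$ and solves
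$$\partial_tD=\tfrac12D''-\big((\hat V/\sigma+b_t)D\big)'-\frac{V+\hat V}\sigma\,\bar p_{T-t}' .$$
Divide by $c_0(V+\hat V)/\sigma$. The resulting solution depends continuously on $(c_0,V/\sigma,\hat V/\sigma)$, uniformly for $\mathcal L$ near $2\pi$. When these three parameters vanish, its value at time $T$ is
$$(2\pi)^{-1}(1-e^{-\varpi^2T})\sin\varpi x .$$
So, for sufficiently small fixed $A$ and $c_0$, we have $\|D_T\|_1\ge c|V+\hat V|/\sigma$. Lemma B.1 yields
$$\mathrm{TV}(\hat q^{s^*,q_N},q_0)\ge c\sigma^{4\alpha-1}-\tilde O(\sigma^\alpha).$$
For $\alpha<1/3$, this is the required bound.

*Step 5: the variational gap.* We have
$$\mathsf K_{\mu+\sigma b}(y',y)=\mathsf R(y',y)\big(1+\sigma b\,(y-y')\big)+O(\sigma\rho)\quad\text{in }L^1(dy).$$
Compare this with (B.5), and use (B.2) and (B.6). Since $\|\mathsf Q^\dagger-\mathsf R\|_1=O(\rho)$, we obtain
$$\|(Q_k^\dagger-\tilde K_{\sigma\theta_k^*})(x',\cdot)\|_1\ge\|(\mathsf Q^\dagger-\mathsf R)(y',\cdot)\|_1-\tilde O(d_k+a\sigma).$$
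By Lemma B.1, the first term on the right is at least $c\rho$ on a set of $x'$ of length at least $c$. By Step 2, this set also has mass at least $c$ under the bounded weight $\min(q_{k+1},\bar p_{(k+1)h})$.

Pinsker's inequality $\mathrm{KL}\ge\frac12\|\cdot\|_1^2$ remains valid when the second measure is a subprobability. Using it in (2.6), with this weight and (B.4), gives
$$\mathrm{Gap}_N\ge cN\rho^2-\tilde O(\rho)\ge c'h^{2\alpha-1}.\qquad\blacksquare$$

It remains to compute the velocities and to justify the two-scale expansion.

**Lemma B.1.** *Let $\kappa=e^{-\lambda^2/2}$. As $\rho\to0$, locally uniformly in $\lambda$,*
$$V=v_1\rho^2+O(\rho^3),\qquad V+\hat V=v_2\rho^2+O(\rho^3).$$
*As $\lambda\to\infty$,*
$$v_1=-\tfrac9{16}\lambda^5\kappa+O(\lambda^3\kappa),\qquad v_2=-\tfrac14\lambda^5\kappa+O(\lambda^3\kappa).$$
*For $\lambda_0$ large and $\lambda\in[\lambda_0,\lambda_0+1]$, the function $\|(\mathsf Q^\dagger-\mathsf R)(y,\cdot)\|_1$ is at most $C\rho$ and has mean at least $c\rho$.*

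*Proof.* Regard the kernels as operators on continuous periodic functions, and let $*$ denote the adjoint for $\langle\cdot\rangle$. At $\rho=0$ they equal the Gaussian convolution $\mathsf G$, which multiplies the $j$th Fourier mode by $\kappa^{j^2}$. Since $1-\mathsf G$ is invertible on functions of mean zero, the invariant densities exist for small $\rho$. All the objects of Section 5.1 then depend smoothly on $\rho$. A subscript $1$ will denote the coefficient of $\rho$.

By (5.1), a forward step driven by $v\sim\mathcal N(0,1)$ is
$$y'-y=v+\rho\big(\tfrac12f'(y)^2v-f'(y)(f(y+v)-f(y))\big)+O\big(\rho^2(1+|v|)\big).\tag{B.7}$$
Gaussian integration by parts gives
$$\mathsf Q_1\phi=\tfrac12f'^2\,\mathsf G\phi''-f'\,\mathsf G(f\phi')+ff'\,\mathsf G\phi'.$$
Consequently,
$$(1-\mathsf G)\nu_1=\mathsf Q_1^*1=\tfrac12\mathsf G(f'^2)''+(f\,\mathsf Gf')'-\mathsf G(ff')'.$$
The function $f$ has only odd modes, so quadratic expressions in $f$ have only even modes. Hence $\nu_1=O(\lambda^2\kappa)$.

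With $\vartheta=\lambda y$, we have
$$\begin{aligned}\lambda^{-2}f'^2&=5-\tfrac12\cos2\vartheta+3\sin2\vartheta-3\sin4\vartheta+\tfrac92\cos6\vartheta,\\ \lambda^{-1}f'\cos\vartheta&=-\tfrac12\sin2\vartheta+\tfrac32\cos2\vartheta+\tfrac32\cos4\vartheta,\\ f\sin\vartheta&=\tfrac12\sin2\vartheta+\tfrac12\cos2\vartheta-\tfrac12\cos4\vartheta.\end{aligned}$$
Thus $\langle f'^3\cos\vartheta\rangle=-\frac98\lambda^3$ and $\langle ff'^2\sin\vartheta\rangle=\frac58\lambda^2$. Since $\langle ff'\rangle=0$, the last two terms of $\mathsf Q_1$ contribute only $O(\lambda^3\kappa)$ to each of the following means:
$$\begin{aligned}\langle f'\,\mathsf Q_1f\rangle&=\tfrac12\langle f'^3\,\mathsf Gf''\rangle+O(\lambda^3\kappa)=\tfrac9{16}\lambda^5\kappa+O(\lambda^3\kappa),\\ \langle f\,\mathsf Q_1f'\rangle&=\tfrac12\langle ff'^2\,\mathsf Gf'''\rangle+O(\lambda^3\kappa)=\tfrac5{16}\lambda^5\kappa+O(\lambda^3\kappa).\end{aligned}\tag{B.8}$$

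The mean of $\tau$ under $\mathsf Q$ is zero, so $\beta=-\rho f'(\mathsf Qf-f)$. Since $\langle f'(\mathsf G-1)f\rangle=0$, the velocity $V$ has no term of order $\rho$, and
$$v_1=-\langle\nu_1f'(\mathsf G-1)f\rangle-\langle f'\,\mathsf Q_1f\rangle=-\tfrac9{16}\lambda^5\kappa+O(\lambda^3\kappa).$$

The kernels $\mathsf R$ and $\mathsf Q^\dagger$ give $\tau$ the same mean. Hence $\hat\beta-\beta^\dagger=-\rho f'(\mathsf R-\mathsf Q^\dagger)f$. Also $\langle\nu\beta^\dagger\rangle=-V$. Therefore
$$V+\hat V=\langle(\hat\nu-\nu)\beta^\dagger\rangle-\rho\,\langle\hat\nu f'(\mathsf R-\mathsf Q^\dagger)f\rangle,$$
and
$$v_2=\langle(\hat\nu_1-\nu_1)\beta_1^\dagger\rangle-\langle f'(\mathsf R_1-\mathsf Q_1^\dagger)f\rangle.\tag{B.9}$$

Insert (B.7) into the identity $\langle\phi\nu\beta^\dagger\rangle=-\langle\nu\,\mathbb E[(y'-y)\phi(y')]\rangle$. This gives
$$\beta_1^\dagger=\mathsf G\big(\nu_1'+(f'^2)'+\tfrac12(f'^2)'''-ff'-(ff')''\big)+f\,\mathsf Gf'+(f\,\mathsf Gf'')'.$$
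Each $\mathsf G$ here acts on a trigonometric polynomial of mean zero, so $\beta_1^\dagger=O(\lambda^C\kappa)$. By (5.1),
$$\mu_1=\beta_1^\dagger+f'(\mathsf G-1)f=O(\lambda).$$
The remaining first-order terms are
$$\mathsf R_1\phi=\mathsf Q_1\phi+\mu_1\mathsf G\phi',\qquad\mathsf Q_1^\dagger\phi=\mathsf Q_1^*\phi+\mathsf G(\nu_1\phi)-\nu_1\mathsf G\phi .$$
In particular $(1-\mathsf G)(\hat\nu_1-\nu_1)=-\mathsf G\mu_1'$. The first term of (B.9) is therefore $O(\lambda^C\kappa^2)$. By (B.8),
$$\langle f'(\mathsf R_1-\mathsf Q_1^\dagger)f\rangle=\langle f'\,\mathsf Q_1f\rangle-\langle f\,\mathsf Q_1f'\rangle+O(\lambda^3\kappa)=\tfrac14\lambda^5\kappa+O(\lambda^3\kappa).$$
This gives $v_2$. It also gives $|\langle f'(\mathsf R-\mathsf Q^\dagger)f\rangle|\ge c\rho$, which implies the stated lower bound in $L^1$. The upper bound follows from smooth dependence on $\rho$. $\blacksquare$

**Lemma B.2.** *Let $(\mu_\circ,\nu_\circ,V_\circ)$ be $(0,\nu,V)$ or $(\mu,\hat\nu,\hat V)$, and suppose that $\sigma=O(\rho)$ and $V_\circ=O(\sigma)$. Let $b$ and $p$ be smooth on $[0,T]\times\mathbb R/\mathcal L\mathbb Z$, with derivatives bounded uniformly in $h$ and $p\ge c>0$. Assume that*
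$$\partial_tp=\tfrac12p''-\big((V_\circ/\sigma+b)p\big)'.$$
*Then there are functions $\tilde p_t(x)=\nu_\circ(x/\sigma)p_t(x)+O(\sigma\rho)$ such that*
$$\tilde p_t\,\bar K_{\mu_\circ+\sigma b_t}=\tilde p_{t+h}\,(1+O(h\rho)).$$
*The chain with these kernels, started from $p_0$, has density $p_{kh}+O(\rho)$ after $k\le N$ steps.*

*Proof.* Write $\mathsf K=\mathsf K_{\mu_\circ}$, and let $\dot{\mathsf K}$ be its derivative with respect to a constant shift. Define periodic functions $\chi_1,\chi_2$ of mean zero by
$$\begin{aligned}(1-\mathsf K^*)\chi_1(y')&=V_\circ+\int\nu_\circ(y)\mathsf K(y,y')(y-y')\,dy,\\ (1-\mathsf K^*)\chi_2(y')&=\int\nu_\circ(y)\dot{\mathsf K}(y,y')\,dy .\end{aligned}$$
Both right sides have mean zero and vanish at $\rho=0$. Thus $\chi_1,\chi_2=O(\rho)$. Set
$$\tilde p=\nu_\circ p+\sigma\chi_1p'+\sigma\chi_2bp,$$
with the periodic functions evaluated at $x/\sigma$.

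Conditioning on neighbors changes $\tilde p_t\bar K$ by $O(h^\infty)$. In the unconditioned integral, expand $p$ and $b$ around $x'$, and expand the kernel in the shift $\sigma b$. By the choice of $\chi_1$ and $\chi_2$, the terms of orders $1$ and $\sigma$ sum to $\tilde p_t-\sigma V_\circ p_t'$. The coefficient of $\sigma^2$ differs by $O(\rho)$ from its value at $\rho=0$, which is $\frac12p''-(bp)'$. The remainder is $O(\sigma^3)$, since the kernels and their shift derivatives have Gaussian tails. Hence
$$\tilde p_t\,\bar K_{\mu_\circ+\sigma b_t}=\tilde p_t+h\,\partial_tp+O(h\rho)=\tilde p_{t+h}+O(h\rho).$$
The last assertion follows by iteration, because the kernels are nonnegative and $p_0=\tilde p_0(1+O(\rho))$. $\blacksquare$

## Appendix C. Proof for the reversible model

**Proof of Theorem 4.4.** We use the notation of Appendix A. By (A.1), the rejection probability is $\tilde O(\varepsilon)$. By Lemma A.1(c), each measure $(M-H_h)(x,\cdot)$ has total variation $\tilde O(\varepsilon)$, of which $O(h^\infty)$ lies on non-neighbors. Symmetry gives $q_{k+1}(y)=\int q_k(x)M(y,dx)$, so $\min q_0\le q_k\le\max q_0$.

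Put $r_k=q_kM-H_hq_k$ and $\Omega=\sigma+\max_k\omega(q_k)$. Symmetry also gives $\|r_k\|\lesssim\varepsilon\Omega$ and
$$H_tr_k(z)=-\frac12\iint\big(q_k(y)-q_k(x)\big)\big(u(y)-u(x)\big)(M-H_h)(x,dy)\,dx .$$
Use the first bound for $t<t_*$, and the identity together with Lemma A.1(a) for $t\ge t_*$. Applying the gradient bound to $H_{t/2}(H_{t/2}r_k)$ as well, we obtain
$$\|H_tr_k\|\lesssim\frac{\varepsilon\Omega\sigma}{\sqrt{t+h}},\qquad\omega(H_tr_k)\lesssim\frac{\varepsilon\Omega h}{t+h}.$$
Sum these bounds in the formula (A.6) for $E_k=q_k-p_{kh}$. This gives $\omega(E_k)\lesssim\varepsilon\Omega$, hence $\Omega\lesssim\sigma+\varepsilon\Omega$ and $\Omega\lesssim\sigma$. Therefore
$$\|E_k\|\lesssim\varepsilon,\qquad\omega(E_k)\lesssim\sigma\varepsilon,$$
which proves the first assertion.

Let $b_k=\nabla\log p_{kh}$ and $\zeta_k=\sigma\varepsilon+\sigma(k+1)^{-1/2}$. Note that $h\le C\zeta_k$. For $x\sim y$, Lemma A.1(b) gives
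$$\log q_k(x)-\log q_k(y)=b_k(y)\cdot(x-y)+\tilde O(\zeta_k).\tag{C.1}$$
The exact reverse kernel is $q_k(x)M(y,dx)/q_{k+1}(y)$. The minimizer $s^\circ$ of $\mathrm{Loss}^\circ$ therefore satisfies
$$hs^\circ_{k+1}(y)=\int\Big(\frac{q_k(x)}{q_{k+1}(y)}-1\Big)P_y(x-y)\,M(y,dx).$$
Under $M(y,\cdot)$, the vector $P_y(x-y)$ has mean $\tilde O(\sigma\varepsilon)$ and second moment $hP_y+\tilde O(h\varepsilon)$. By (C.1), $q_{k+1}=q_k(1+\tilde O(\zeta_k))$, and then
$$\sigma|s^\circ_{k+1}-b_k|\lesssim\zeta_k.\tag{C.2}$$

Fix $y$ and write $s=s_{k+1}(y)$. Under $Q(y,\cdot)$ the tangent displacement is symmetric, so $\varsigma(2s\cdot(x-y))$ has mean $1/2$. Under $M(y,\cdot)$ its mean is $1/2+\tilde O(\varepsilon)$, uniformly in $s$. In particular, both the model and the exact reverse kernel give mass $O(h^\infty)$ to non-neighbors. Their log-density ratio is $O(1+|s|)$ everywhere.

Since $\log\varsigma$ is $1$-Lipschitz, for neighbors we have
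$$\log\varsigma(2s\cdot(x-y))=-\log2+b_k(y)\cdot(x-y)+O\big(\ell^2+\ell|s-b_k(y)|\big).$$
By (C.1) and (C.2), the log-density ratio oscillates on neighbors by $\tilde O(\zeta_k+\sigma|s-s^\circ_{k+1}(y)|)$. As in the proof of Theorem 4.1(iii), the relative entropy of the exact kernel with respect to the model kernel is
$$\tilde O\big(\zeta_k^2+h|s-s^\circ_{k+1}(y)|^2\big).$$
Finally, $\sum_k\zeta_k^2\lesssim\varepsilon^2+h$, and
$$\mathrm{Loss}^\circ(s)-\min\mathrm{Loss}^\circ=\frac h2\sum_{k=1}^N\int q_k|s_k-s_k^\circ|^2 .$$
The chain rule and the data processing inequality complete the proof. $\blacksquare$
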